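# Sampling Difference-of-Convex Potentials Under Mirror Isoperimetry

Claude

*Autonomous unpublished manuscript*

## Abstract

Mirror descent needs no quantitative regularity of the mirror map. We prove that the same is true of sampling under isoperimetry. Let $\pi=e^{-f}$ be a density on a convex domain in $\mathbb R^d$, with $f+\gamma\phi$ convex for a convex function $\phi$ that is not affine on any line. Neither function need be differentiable, and $f$ need not be convex. Suppose that $\pi$ satisfies a Poincaré inequality with constant $\beta$ in the Hessian metric of $\phi$. We give an unbiased Markov chain with relaxation time $O(d(1+\gamma/\beta))$, each step of which takes two exact draws from log-concave densities.

If also $\phi$ is Legendre and $f$ is $\gamma$-smooth relative to $\phi$, the same rate is attained with one gradient and one value of $f$ per step, where computation with $\phi$ is not counted. A variant with relaxation time $O(d^4(1+\gamma/\beta))$ draws only from log-concave densities whose potentials are explicit in $f$, $\phi$ and $\phi^*$. The main step is to show that, for such potentials, mirror isoperimetry survives a log-Laplace smoothing of $\phi$, although the two metrics need not be comparable.

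## 1 Introduction

The mirror Langevin diffusion converges exponentially whenever its target satisfies a functional inequality in the metric $\nabla^2\phi$ [2]. Jiang [1] asked whether an algorithm can inherit this behavior for nonconvex and nonsmooth potentials. The guarantees in [1] need a relatively Lipschitz and smooth potential, a strongly convex mirror map, and either self-concordance or a Lipschitz condition on the ratio of the two Hessians. Two of the three also depend on a global Hessian stability parameter that is infinite for barriers.

We show that, with a different algorithm, all of these conditions can be replaced by a one-sided bound: the mirror map must dominate the concavity of the potential.

### 1.1 Mirror Descent and the Difference-of-Convex Algorithm

Suppose that $f+\gamma\phi$ is convex. The Fenchel–Young gap is
$$D(x,y)=\phi(x)+\phi^*(y)-\langle x,y\rangle\ge0 .$$
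The difference-of-convex (DC) algorithm [3] alternates the steps
$$y_k\in\arg\min_y D(x_k,y),\qquad x_{k+1}\in\arg\min_x\ f(x)+\gamma D(x,y_k). \tag{1}$$
For Legendre $\phi$ this is the backward discretization of mirror flow. Linearizing $f$ in the second step gives mirror descent, whose basic descent estimate needs only smoothness relative to $\phi$ [4]. Neither method asks how fast $\nabla^2\phi$ varies.

### 1.2 A Sampling Counterpart

We replace the first minimization in (1) by a draw from
$$k_h(y\mid x)=\exp\Big(\frac{\langle x,y\rangle-\phi^*(y)-\phi_h(x)}{h}\Big),\qquad \phi_h(x)=h\log\int e^{(\langle x,y\rangle-\phi^*(y))/h}\,dy, \tag{2}$$
with $h=1/(\gamma d)$. We replace the second by a log-concave draw inside a Bregman ball, followed by a Metropolis correction.

Write $\kappa=\gamma/\beta$, where $\beta$ is the mirror Poincaré constant. We obtain the following relaxation times, that is, inverse spectral gaps. All three schemes leave $\pi$ invariant.

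| Scheme | Condition on $f,\phi$ | Relaxation time | Cost of a step |
|---|---|---|---|
| Backward (Theorem 2) | $f+\gamma\phi$ convex | $O(d(1+\kappa))$ | Two log-concave draws |
| Forward (Theorem 3) | $\gamma\phi\pm f$ convex, $\phi$ Legendre | $O(d(1+\kappa))$ | One gradient and one value of $f$, plus computation with $\phi$ |
| Explicit (Theorem 4) | $f+\gamma\phi$ convex | $O(d^4(1+\kappa))$ | $O(d)$ log-concave draws, without evaluating $\phi_h$ |

We also give a sharper bound under the mirror log-Sobolev inequality, and a stationarity guarantee that needs no isoperimetry.

The difficulty is that (2) moves in the metric $\nabla^2\phi_h$, while the hypothesis concerns $\nabla^2\phi$. If $\phi$ is piecewise linear, the first is positive definite and the second vanishes almost everywhere. Since $\pi$ is not log-concave, the localization lemma does not supply the missing inequality. We instead carry the inequality along the path $s\mapsto\phi+\phi_s$. The velocity of this path is the entropy of $k_s(\cdot\mid x)$, and its gradient has norm at most $\sqrt{d/s}$ for every $\phi$. This bound is integrable at $s=0$.

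## 2 Related Work

**Mirror Langevin algorithms.** Discretizations were analyzed under convexity-type assumptions and forms of self-concordance in [5, 6, 7]. High-accuracy versions, again for self-concordant mirror maps and relatively convex, Lipschitz and smooth potentials, are given in [8] and [9].

Under the mirror log-Sobolev inequality, the forward scheme of [1] reaches KL error $\varepsilon$ in $\tilde O(M\kappa^2d/\varepsilon)$ steps, where $M$ is the stability parameter mentioned above. Like [6, 9], it assumes exact simulation of a diffusion determined by $\phi$. Theorem 3 likewise counts only queries to $f$. It removes $M$, is linear in $\kappa$, and is logarithmic in $1/\varepsilon$. Its dependence on the initialization is worse than that of [1]; see Proposition 1. Capdeville, Kim and Pal [10] study an unbiased Gibbs chain, with a rate under Euclidean Poincaré and smoothness conditions on the dual measure.

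**Proximal samplers.** The closest work extends the proximal sampler [11, 12] using log-Laplace transforms. Kernel (2) is that of Gopi, Lee, Liu, Shen and Tian [13], applied to $\phi^*/h$. Gu, Shi and Tian [14] prove $\chi^2$ contraction under a mirror Poincaré inequality, given exact conditional sampling, when the mirror map is itself the log-Laplace transform of a log-concave measure. Such maps are analytic and self-concordant. Our Lemma 3 is a truncated form of the variance argument behind such results. The new ingredient is Theorem 1, which passes from an arbitrary mirror map to a log-Laplace transform.

**Nonconvex potentials.** Luu and Wang [15] analyze a Langevin algorithm for potentials with a DC component under distant dissipativity. For quadratic $\phi$ and smooth $f$, much better dimension dependence than ours is known [16]. In that setting $\Omega(\kappa)$ queries are necessary under a log-Sobolev inequality when $d\gtrsim\log^2\kappa$, even from a warm start [17]. The exponent of $\kappa$ in Theorem 3 therefore cannot be lowered.

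## 3 Notation and Assumptions

**Notation.** Let $\Omega\subset\mathbb R^d$ be open and convex, and let $\pi=e^{-f}$ be a probability density on $\Omega$ with $f$ finite. A *mirror map* is any closed convex $\phi$ with $\operatorname{int}\operatorname{dom}\phi=\Omega$ that is not finite and affine on any full line. Equivalently, the last condition says that $\operatorname{dom}\phi^*$ has nonempty interior [18, Cor. 13.4.2]. It holds if $\Omega$ is bounded or $\phi$ is Legendre.

We write $\|\cdot\|$ for the norm of $L^2(\pi)$ and $|\xi|_G^2=\xi^\top G\xi$. For a $\pi$-reversible kernel $P$, set $\mathcal D_P(a)=\langle a,(I-P)a\rangle_{L^2(\pi)}$. We call $P$ *positive* if it is positive semidefinite on $L^2(\pi)$. The constants $c,C$ and those hidden in $O(\cdot)$ are universal.

**Assumption 1** ($\gamma$-Relative Weak Convexity). *The function $f+\gamma\phi$ is convex on $\Omega$, where $\gamma>0$.*

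Thus any difference $f=g-\phi$ of a convex function and a mirror map is allowed, with $\gamma=1$. The next assumption is used only in Section 4.4.

**Assumption 2** ($\gamma$-Relative Smoothness). *The map $\phi$ is Legendre and $\gamma\phi-f$ is convex on $\Omega$.*

The Hessian of a convex function is a positive semidefinite matrix-valued measure. We define the mirror energy of $v\in L^2(\pi)$ by
$$\mathcal E(v)=\sup_{U\in C_c^\infty(\Omega;\mathbb R^d)}\Big\{-2\int v\,\nabla\!\cdot U\,dx-\int e^{f}\,U^\top(d\nabla^2\phi)\,U\Big\}. \tag{3}$$
If $\phi$ is $C^2$ with $\nabla^2\phi\succ0$, duality gives the usual energy $\int|\nabla v|^2_{[\nabla^2\phi]^{-1}}d\pi$. In that case, by density of smooth functions, the next two assumptions are the inequalities of [2] and [1].

**Assumption 3** ($\beta$-Mirror Poincaré). *For all $v\in L^2(\pi)$, $\ \beta\operatorname{Var}_\pi(v)\le\mathcal E(v)$.*

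**Assumption 4** ($\beta$-Mirror Log-Sobolev). *For all $v\in L^2(\pi)$, $\ \beta\operatorname{Ent}_\pi(v^2)\le2\mathcal E(v)$.*

Assumption 4 implies Assumption 3: apply it to $1+tv$ and use Fatou's lemma as $t\to0$.

These assumptions constrain $\pi$ only where $\phi$ curves. For example, take $\phi=|x|$ on $(-1,1)$. A function of finite energy is constant on each side of $0$, and its energy is $\pi(0)/2$ times its squared jump. Assumption 3 then says only that the kink is not a bottleneck.

## 4 Convergence Analysis

A discrete chain has a bounded Dirichlet form, so we compare it with a truncated energy:
$$\mathcal K(a)=\inf_{v\in L^2(\pi)}\big\{\|a-v\|^2+\gamma^{-1}\mathcal E(v)\big\}. \tag{4}$$
For smooth data, $\mathcal K$ is the Dirichlet form of the mirror Langevin diffusion observed after an exponential time of mean $1/\gamma$. Note that $\sqrt{\mathcal K}$ is $1$-Lipschitz on $L^2(\pi)$.

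### 4.1 Continuous Time: Smoothing the Mirror Map

Proofs for this section are in Appendix A. We start with properties that hold for every mirror map.

**Lemma 1** (Log-Laplace Smoothing). *Let $x\in\Omega$, $s>0$, $y_x\in\partial\phi(x)$, $\xi\in\mathbb R^d$ and $Y\sim k_s(\cdot\mid x)$.*

1. *The function $\phi_s(x)$ is smooth in $(s,x)$, with $\nabla\phi_s(x)=\mathbb EY$ and $\nabla^2\phi_s(x)=\operatorname{Cov}(Y)/s\succ0$. As $s\downarrow0$, $\phi_s\to\phi$ locally uniformly.*
2. $\mathbb E D(x,Y)\le sd$.
3. $\mathbb E\langle Y-y_x,\xi\rangle^2\le(d+1)^2\operatorname{Var}\langle Y,\xi\rangle$.
4. $\langle\nabla\partial_s\phi_s(x),\xi\rangle^2\le(d/s)\,|\xi|^2_{\nabla^2\phi_s(x)}$.

The next lemma controls the energy along a path of Hessian metrics using only one spatial derivative of the velocity. A pointwise comparison of the metrics would need two.

**Lemma 2** (Deformation of a Hessian Metric). *Let $O$ be a bounded convex domain with smooth boundary, and let $\mu=e^{-F}dx$ with $F\in C^\infty(\bar O)$. Let $\Phi_s(x)$ be smooth on $[s_0,s_1]\times\bar O$. Suppose that $G_s=\nabla^2\Phi_s\succ0$ and*
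$$\nabla^2F\succeq-\gamma G_s,\qquad |\nabla\partial_s\Phi_s|_{G_s^{-1}}\le\ell(s).$$
*For $a\in L^2(\mu)$, let $Q(s)=\min_{v\in H^1(O)}\int_O\big[(a-v)^2+\gamma^{-1}|\nabla v|^2_{G_s^{-1}}\big]d\mu$. Then*
$$Q(s_0)\le\exp\Big(\tfrac32\sqrt\gamma\int_{s_0}^{s_1}\ell(s)\,ds\Big)\,Q(s_1).$$

**Theorem 1** (Transfer of Isoperimetry). *Under Assumption 1, for all $h>0$, all $a\in L^2(\pi)$ and all locally Lipschitz $v$,*
$$\mathcal K(a)\le2e^{3\sqrt{\gamma dh}}\Big(\|a-v\|^2+\frac1\gamma\int|\nabla v|^2_{[\nabla^2\phi_h]^{-1}}\,d\pi\Big).$$

**From now on $h=1/(\gamma d)$**, so the prefactor is $2e^3$.

### 4.2 From Energy Comparison to Mixing

All three schemes have the following form. Given $x$, draw an auxiliary variable $\omega\sim p(\cdot\mid x)$, which determines a set $A_\omega\subset\Omega$. If $x\notin A_\omega$, stay at $x$. Otherwise move by a kernel $M_\omega$ that is positive and reversible for
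$$\pi_\omega(x)\propto\pi(x)\,p(\omega\mid x)\,\mathbf 1_{A_\omega}(x).$$
Conditioning on $\omega$ shows that the resulting kernel $P$ is positive and $\pi$-reversible, with
$$\mathcal D_P(a)=\mathbb E\big[\mathbf 1\{X\in A_\omega\}\,\mathcal D_{M_\omega}(a)\big],\qquad (X,\omega)\sim\pi(x)p(\omega\mid x). \tag{5}$$
Here $\mathcal D_{M_\omega}$ is taken in $L^2(\pi_\omega)$. We write $\mathbb E_x$ for expectation under $p(\cdot\mid x)$. Proofs for this section are in Appendix B.

**Lemma 3** (Comparison). *Let Assumption 1 hold. Suppose that $p>0$ and a cutoff $\tau(x,\omega)\in[0,1]$ are locally Lipschitz in $x$ for each $\omega$, and that:*

1. *$\tau(x,\omega)>0$ only if $x\in A_\omega$ and $M_\omega$ has spectral gap at least $c_1$;*
2. *$\mathbb E_x\tau^2\ge c_0$ for all $x$;*
3. *$\mathbb E_x(\tau\,\partial_\xi\log p+2\partial_\xi\tau)^2\le J\gamma\,|\xi|^2_{\nabla^2\phi_h(x)}$ for almost every $x$ and all $\xi$, with derivatives taken in $x$.*

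*Then $\mathcal K\le\Lambda\mathcal D_P$ with $\Lambda=2e^3(1+J)/(c_0^2c_1)$.*

**Proposition 1** (Convergence Guarantees). *Let $P$ be positive and $\pi$-reversible, with $\mathcal K\le\Lambda\mathcal D_P$ for some $\Lambda\ge1$. Let $\rho_N=\rho_0P^N$, $R_0=\log(1+\chi^2(\rho_0\|\pi))$ and $0<\varepsilon\le1/2$.*

*(a) Under Assumption 3, the spectral gap of $P$ is at least $1/(\Lambda(1+\kappa))$. Hence $\chi^2(\rho_N\|\pi)\le\varepsilon$ once*
$$N\ge\Lambda(1+\kappa)\big(R_0+\log(1/\varepsilon)\big).$$

*(b) Under Assumption 4, the same conclusion holds once*
$$N\ge C\Lambda\Big(R_0+(1+\kappa)\log\frac{1+\kappa}{\varepsilon}\Big).$$

*(c) With no isoperimetric assumption, if $\mathrm{KL}(\rho_0\|\pi)<\infty$, then*
$$\min_{k<N}\mathcal K\big(\sqrt{d\rho_k/d\pi}\big)\le\Lambda\,\mathrm{KL}(\rho_0\|\pi)/N.$$

Part (c) says that some iterate is close in Hellinger distance to a measure of small mirror Fisher information. It is a nonsmooth analogue of the stationarity guarantees in [19].

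### 4.3 Backward Scheme

Let $B_y=\{x\in\Omega:\gamma D(x,y)<2\}$. This set is convex, and it is bounded for $y\in\operatorname{int}\operatorname{dom}\phi^*$. One step from $x$ is as follows.

1. Draw $y\sim k_h(\cdot\mid x)$. If $x\notin B_y$, stay at $x$.
2. Otherwise draw $x'$ from
$$q_y(x')\propto e^{-f(x')-\gamma D(x',y)}\,k_h(y\mid x')\,\mathbf 1_{B_y}(x'). \tag{6}$$
3. Move to $x'$ with probability $\min\{1,e^{\gamma D(x',y)-\gamma D(x,y)}\}$.

Both draws are log-concave, because $\phi^*$, $f+\gamma\phi$ and $\phi_h$ are convex.

**Theorem 2** (Convergence of the Backward Scheme). *Under Assumption 1, the backward scheme is positive and $\pi$-reversible, and $\mathcal K\le Cd\,\mathcal D_P$. Thus Proposition 1 holds with $\Lambda=Cd$. In particular, under Assumption 3,*
$$\operatorname{gap}(P)\ge\frac{c}{d(1+\kappa)}.$$
*Conversely, if $\phi$ is $C^2$ with $\nabla^2\phi\succ0$, then $\mathcal D_P\le C\mathcal K$. In that case $\operatorname{gap}(P)\le C\beta_*/(\beta_*+\gamma)$, where $\beta_*\ge0$ is the best mirror Poincaré constant.*

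For such $C^2$ mirror maps, mirror isoperimetry is therefore also necessary for this chain to have a spectral gap. It determines the gap up to a factor $O(d)$.

### 4.4 Forward Scheme

Under Assumptions 1 and 2, the convex functions $\gamma\phi\pm f$ have a differentiable sum, so $f$ is differentiable. Let $z=\nabla\phi^*(y)\in\Omega$. Keep step 1 and replace (6) by
$$q_y(x')\propto e^{-\langle\nabla f(z),x'\rangle}\,k_h(y\mid x')\,\mathbf 1_{B_y}(x'). \tag{7}$$
Accept with probability $\min\{1,\exp(f(x)-f(x')+\langle\nabla f(z),x'-x\rangle)\}$.

**Theorem 3** (Convergence of the Forward Scheme). *Under Assumptions 1 and 2, Proposition 1 holds for the forward scheme with $\Lambda=Cd$. Each step uses at most one new gradient and one new value of $f$. In particular, under Assumption 3,*
$$O\big(d(1+\kappa)(R_0+\log(1/\varepsilon))\big)$$
*queries to $f$ suffice for $\chi^2$ error $\varepsilon$.*

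For example, the entropy $\phi(x)=\sum_i(x_i\log x_i-x_i)$ on the positive orthant is neither self-concordant nor strongly convex. For this map the variables $e^{y_i}/h$ are independent $\mathrm{Gamma}(x_i/h,1)$, and $\phi_h(x)=\sum_i[h\log\Gamma(x_i/h)+x_i\log h]$.

Theorems 2 and 3 are proved in Appendix C.

### 4.5 A Scheme with Explicit Potentials

For a general mirror map, evaluating $\phi_h$ requires an integration. We avoid it using the exchange algorithm of Murray, Ghahramani and MacKay [20], with the local metric estimated from dual samples.

Let $n=C_1d$ and $T=C_2d^2$, where $C_1,C_2$ are large universal integers. One step from $x$ is as follows.

1. Draw $y_0,\dots,y_{2n}$ independently from $k_h(\cdot\mid x)$, and set
$$\Sigma=\frac T{h^2}\sum_{i=1}^n(y_i-y_{n+i})(y_i-y_{n+i})^\top.$$
Draw $z\sim\mathcal N(x,\Sigma^{-1})$, and let $A=\{x'\in B_{y_0}:|x'-z|_\Sigma^2<8d\}$. If $x\notin A$, stay at $x$.
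2. Otherwise draw $x'$ from
$$q(x')\propto\exp\Big(-f(x')-\gamma\phi(x')+\gamma\langle y_0,x'\rangle-\tfrac12|x'-z|^2_\Sigma\Big)\mathbf 1_A(x').$$
3. Draw $y_0',\dots,y_{2n}'$ independently from $k_h(\cdot\mid x')$. Move to $x'$ with probability
$$\min\Big\{1,\exp\Big(\gamma D(x',y_0)-\gamma D(x,y_0)+\frac1h\sum_{i=0}^{2n}\langle y_i-y_i',x'-x\rangle\Big)\Big\}.$$

**Theorem 4** (Reduction to Log-Concave Sampling). *Under Assumption 1, Proposition 1 holds for this scheme with $\Lambda=Cd^4$. In particular, under Assumption 3, $\chi^2$ error $\varepsilon$ is reached with*
$$O\big(d^5(1+\kappa)(R_0+\log(1/\varepsilon))\big)$$
*exact draws from log-concave densities on $\mathbb R^d$. Each of these densities can be evaluated, up to normalization, with $O(1)$ evaluations of $f$, $\phi$ and $\phi^*$.*

The proof is in Appendix D. General log-concave samplers such as [21] apply to these draws. If each draw has total variation error at most $\delta$, a coupling shows that the output law changes by at most $\delta$ times the number of draws.

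## 5 Discussion

Once the mirror map dominates the concave part of the potential, isoperimetry in its metric reduces sampling to the log-concave case. Under two-sided relative smoothness, it also gives a query bound that depends on the geometry only through $\gamma/\beta$.

Several questions remain. We do not know whether the factor $d$ in Theorem 3 is needed for the worst mirror map, and we have not optimized the exponents in Theorem 4. The running time of its subroutines also depends on their usual scale parameters, which we have not tracked. Finally, it would be interesting to replace the additive term $dR_0$ under the log-Sobolev inequality by one that is logarithmic in the initial divergence.

## A Proofs for Section 4.1

*Proof of Lemma 1.* (1) Since $x\in\operatorname{int}\operatorname{dom}\phi$, the function $D(x,\cdot)$ grows at least linearly, locally uniformly in $x$. Its domain has nonempty interior. So (2) is well defined, we may differentiate under the integral, and the covariance is nondegenerate.

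The function $D(x,\cdot)$ is convex and vanishes at $y_x$, so its essential infimum is $0$. Hence
$$\phi_s(x)-\phi(x)=\log\|e^{-D(x,\cdot)}\|_{L^{1/s}(dy)}\to0.$$
Pointwise convergence of convex functions on $\Omega$ is locally uniform.

(2) For $0<t<1$, convexity gives $D(x,y_x+t(y-y_x))\le tD(x,y)$. A change of variables then gives $\mathbb Ee^{(1-t)D(x,Y)/s}\le t^{-d}$. Apply Jensen's inequality and let $t\uparrow1$.

(3) The law of $Y-y_x$ is a mixture of uniform laws on convex sets containing $0$. By polar coordinates, it is the law of $W^{1/d}Z$, where $W$ is uniform on $[0,1]$ and independent of the vector $Z$. Since $\mathbb EW^{1/d}=d/(d+1)$ and $\mathbb EW^{2/d}=d/(d+2)$, Cauchy–Schwarz for $Z$ gives
$$(\mathbb E\langle Y-y_x,\xi\rangle)^2\le\frac{d(d+2)}{(d+1)^2}\,\mathbb E\langle Y-y_x,\xi\rangle^2.$$
This rearranges to the claim.

(4) Differentiating $\nabla\phi_s(x)=\mathbb EY$ in $s$ gives
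$$\langle\nabla\partial_s\phi_s(x),\xi\rangle=\frac1s\operatorname{Cov}\big(\langle Y,\xi\rangle,\ D(x,Y)/s\big).$$
The varentropy inequality of Nguyen and Wang (see [22]) states that $\operatorname{Var}(\log p(Y))\le d$ when $Y$ has a log-concave density $p$ on $\mathbb R^d$. Thus $\operatorname{Var}(D(x,Y)/s)\le d$. Cauchy–Schwarz and part (1) finish the proof. ∎

*Proof of Lemma 2.* Since $\sqrt{Q(s)}$ is $1$-Lipschitz in $a$, we may take $a\in C^\infty(\bar O)$. Fix $s$ and write $G=G_s$ and $e=\partial_s\Phi_s$. For a vector field $Z$, let $\operatorname{div}_\mu Z=\nabla\cdot Z-\langle\nabla F,Z\rangle$.

The minimizer $v$ is smooth on $\bar O$ by elliptic regularity. Set $V=G^{-1}\nabla v$ and $w=\operatorname{div}_\mu V$. The Euler–Lagrange equations say that $w=\gamma(v-a)$ and that $V$ is tangent to $\partial O$. Thus
$$\gamma^2Q(s)=A^2+B^2,\qquad A^2:=\int w^2d\mu,\qquad B^2:=\gamma\int|V|_G^2\,d\mu.$$

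*Step 1: a bound on the Jacobian $\nabla V$.* Differentiating $GV=\nabla v$ gives
$$G\,\nabla V=\nabla^2v-\nabla^3\Phi_s[V],$$
which is symmetric. So $\nabla V$ is self-adjoint for the inner product $G$. Its operator norm in that inner product therefore satisfies $\|\nabla V\|_G^2\le\operatorname{Tr}((\nabla V)^2)$.

We now use the classical Bochner-type identity
$$\operatorname{div}_\mu\big((\nabla V)V-wV\big)=\operatorname{Tr}((\nabla V)^2)+V^\top\nabla^2F\,V-w^2,$$
which follows by expanding the left side. (See [23] for related arguments with Hessian metrics.) Let $\nu$ be the outer normal. Differentiating $\langle V,\nu\rangle=0$ along $V$ gives $\langle(\nabla V)V,\nu\rangle=-\langle V,(\nabla\nu)V\rangle\le0$ on $\partial O$, by convexity. Integrating the identity yields
$$\int\|\nabla V\|_G^2\,d\mu\le\int\big(w^2-V^\top\nabla^2F\,V\big)d\mu\le A^2+B^2. \tag{8}$$

*Step 2: the derivative of $Q$.* The quadratic form defining $Q$ is coercive on $H^1(O)$ and smooth in $s$. So $Q$ is differentiable, and
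$$Q'(s)=-\frac1\gamma\int V^\top\nabla^2e\,V\,d\mu.$$
Since $V$ is tangent to the boundary, $\operatorname{div}_\mu(\langle V,\nabla e\rangle V)$ has integral zero. Expanding it gives
$$Q'(s)=\frac1\gamma\int\big\langle\nabla e,\ wV+(\nabla V)V\big\rangle\,d\mu.$$
By Cauchy–Schwarz and (8),
$$|Q'(s)|\le\frac{\ell(s)}{\gamma^{3/2}}\Big(A+\sqrt{A^2+B^2}\Big)B\le\frac32\sqrt\gamma\,\ell(s)\,Q(s).$$
Grönwall's inequality completes the proof. ∎

*Proof of Theorem 1.* Let $R$ be the expression in parentheses in the statement, and assume it is finite. Exhaust $\Omega$ by increasing bounded smooth convex domains $O_j$ with $\bar O_j\subset\Omega$. Choose even mollifiers $\eta_j\ge0$ with radii tending to zero, so small that on $\bar O_j$ the function $F_j=f*\eta_j$ is defined and
$$|F_j-f|\le1/j,\qquad(\nabla^2\phi_h)*\eta_j\succeq e^{-1/j}\nabla^2\phi_h.$$

Apply Lemma 2 on $O_j$ with $F=F_j$ and $\Phi_s=(\phi+\phi_s)*\eta_j$, and call the minimum $Q_j(s)$. The hypotheses hold for the following reasons.

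- We have $G_s\succeq(\nabla^2\phi_s)*\eta_j\succ0$.
- Assumption 1 gives $\nabla^2F_j\succeq-\gamma\nabla^2(\phi*\eta_j)\succeq-\gamma G_s$.
- Lemma 1(4) and Jensen's inequality allow $\ell(s)=\sqrt{d/s}$.

Testing with $v$ gives $Q_j(h)\le e^{2/j}R$. Hence, for all $0<s<h$,
$$Q_j(s)\le e^{3\sqrt{\gamma dh}+2/j}R. \tag{9}$$

By Lemma 1(1), $G_s\to2\nabla^2(\phi*\eta_j)$ uniformly on $\bar O_j$ as $s\downarrow0$. Pick $s_j<h$ with $G_{s_j}\preceq2\nabla^2(\phi*\eta_j)+I/j$. Let $v_j$ attain $Q_j(s_j)$, and extend it by $a$ outside $O_j$. By (9), the sequence $v_j$ is bounded in $L^2(\pi)$. Pass to a subsequence converging weakly to some $v_\infty$.

Fix $U\in C_c^\infty(\Omega;\mathbb R^d)$. Completing the square gives the pointwise bound
$$e^{-F_j}|\nabla v_j|^2_{G_{s_j}^{-1}}\ge\langle\nabla v_j,U\rangle-\tfrac14e^{F_j}|U|^2_{G_{s_j}}.$$
For large $j$ the support of $U$ lies in $O_j$. Integrate the bound, and integrate the first term on the right by parts. The functions $(e^{F_j}UU^\top)*\eta_j$ converge uniformly to $e^fUU^\top$, with supports eventually in a fixed compact subset of $\Omega$. Together with weak lower semicontinuity of the norm, this gives
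$$\liminf_jQ_j(s_j)\ge\|a-v_\infty\|^2+\frac1{2\gamma}\Big(-2\int v_\infty\nabla\!\cdot U\,dx-\int e^fU^\top(d\nabla^2\phi)U\Big).$$
The supremum over $U$ of the right side is at least $\mathcal K(a)/2$. Comparing with (9) proves the theorem. ∎

## B Proofs for Section 4.2

*Proof of Lemma 3.* Both sides are continuous on $L^2(\pi)$, so let $a$ be bounded. Set $b(\omega)=\int a\,d\pi_\omega$, with $b=0$ where $\pi_\omega$ is undefined. Define
$$v(x)=\frac{\mathbb E_x[\tau^2b]}{\mathbb E_x\tau^2},\qquad \Delta(x)=\mathbb E_x\big[\tau^2(a(x)-b)^2\big].$$
Jensen's inequality gives $(a-v)^2\le\Delta/c_0$.

By condition 3, $\int|\nabla_x(\tau^2p)|\,d\omega$ is locally essentially bounded. Fubini's theorem then shows that $v$ is locally Lipschitz and that, almost everywhere,
$$\partial_\xi v(x)=\frac{\mathbb E_x\big[\tau\,(b-v(x))\,(\tau\,\partial_\xi\log p+2\partial_\xi\tau)\big]}{\mathbb E_x\tau^2}.$$
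The value $v(x)$ minimizes $t\mapsto\mathbb E_x[\tau^2(b-t)^2]$. So Cauchy–Schwarz gives
$$\gamma^{-1}|\nabla v|^2_{[\nabla^2\phi_h]^{-1}}\le J\Delta/c_0^2.$$
Theorem 1 now yields $\mathcal K(a)\le2e^3(1+J)c_0^{-2}\int\Delta\,d\pi$. Finally, condition 1 and (5) give
$$\int\Delta\,d\pi\le\mathbb E\big[\mathbf 1\{X\in A_\omega,\ \operatorname{gap}(M_\omega)\ge c_1\}\operatorname{Var}_{\pi_\omega}(a)\big]\le\mathcal D_P(a)/c_1.\qquad∎$$

*Proof of Proposition 1.* The densities $a_k=d\rho_k/d\pi$ satisfy $a_{k+1}=Pa_k$. Positivity gives, for every $a\in L^2(\pi)$,
$$\|a\|^2-\|Pa\|^2\ge\mathcal D_P(a)\ge\mathcal K(a)/\Lambda. \tag{10}$$

(a) For every $v$, Assumption 3 gives $\sqrt{\operatorname{Var}_\pi a}\le\|a-v\|+\sqrt{\kappa\,\mathcal E(v)/\gamma}$. By Cauchy–Schwarz, $\operatorname{Var}_\pi a\le(1+\kappa)\mathcal K(a)$. This proves the gap bound, and (10) gives the decay of $\chi^2$.

(b) We use a spectral profile argument in the style of [24]. Let $a$ be a probability density with respect to $\pi$, with $m=\|a\|^2\ge e^{15}$. We claim that
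$$\mathcal K(a)\ge m\min\Big\{\frac1{16},\frac{\log m}{8\kappa}\Big\}. \tag{11}$$
It suffices to consider $v$ with $\|a-v\|^2\le m/16$. The set $S=\{a>m/4\}$ satisfies $\pi(S)\le4/m$ and $\|a\mathbf 1_S\|^2\ge3m/4$. Hence $\|v\mathbf 1_S\|^2\ge0.36\,m$, and also $\|v\|^2\le25m/16$. Testing the variational formula for entropy with $\log(m/4)\mathbf 1_S$ gives
$$\operatorname{Ent}_\pi(v^2)\ge0.36\,m\log\frac m4-\frac{25}{16}m\log2\ge\frac m4\log m.$$
Assumption 4 now proves (11).

Put $R_k=\log\|a_k\|^2$. By (10) and (11), as long as $R_k\ge15$,
$$R_{k+1}\le R_k-\frac1{16\Lambda}\min\{1,R_k/\kappa\}.$$
So $R_k\le15$ after $O(\Lambda(1+R_0+\kappa\log(1+\kappa)))$ steps. Apply part (a) from there.

(c) We follow Miclo [25]. Take the elementary inequality $u\log(u/t)-u+t\ge(\sqrt u-\sqrt t)^2$ with $u=a_k(x')$ and $t=Pa_k(x)$. Integrating against $\pi(dx)P(x,dx')$ gives
$$\mathrm{KL}(\rho_k\|\pi)-\mathrm{KL}(\rho_{k+1}\|\pi)\ge\int\operatorname{Var}_{P(x,\cdot)}(\sqrt{a_k})\,d\pi=\|\sqrt{a_k}\|^2-\|P\sqrt{a_k}\|^2.$$
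Apply (10) and sum over $k<N$. ∎

## C Proofs for Sections 4.3 and 4.4

*Proof of Theorems 2 and 3.* Take $\omega=y\in\operatorname{int}\operatorname{dom}\phi^*$, $p=k_h$ and $A_y=B_y$. In both schemes $M_y$ is the independence Metropolis kernel for $\pi_y$, with proposal $q_y\propto\pi_ye^r$.

In the backward scheme, $r=-\gamma D(\cdot,y)$. In the forward scheme, $r(x)=f(x)-f(z)-\langle\nabla f(z),x-z\rangle$. There, convexity of $\gamma\phi\pm f$ and $y=\nabla\phi(z)$ give $|r|\le\gamma D(\cdot,y)$. In both cases $|r|\le2$ on $B_y$.

The stationary flow of accepted moves has density
$$\pi_y(x)\,\pi_y(x')\,\frac{\min\{e^{r(x)},e^{r(x')}\}}{\int e^r\,d\pi_y}.$$
This kernel is symmetric. It is positive semidefinite because $\min\{s,t\}=\int_0^\infty\mathbf 1_{u<s}\mathbf 1_{u<t}\,du$. Rejections add a nonnegative multiplication operator. The density is also at least $e^{-4}\pi_y(x)\pi_y(x')$. Hence $M_y$ is reversible and positive, with gap at least $c_1=e^{-4}$.

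Use the cutoff $\tau=(1-\gamma D(x,y)/2)_+$. Lemma 1(2) gives $\mathbb E_x\tau\ge1/2$, so we may take $c_0=1/4$.

Let $\phi$ be differentiable at $x$, and put $\sigma^2=\operatorname{Var}\langle Y,\xi\rangle=h|\xi|^2_{\nabla^2\phi_h(x)}$. We have
$$\partial_\xi\log k_h=\langle Y-\mathbb EY,\xi\rangle/h,\qquad|2\partial_\xi\tau|\le\gamma\,|\langle Y-\nabla\phi(x),\xi\rangle|.$$
By Lemma 1(3) and $\gamma(d+1)\le2/h$,
$$\mathbb E_x(\tau\,\partial_\xi\log k_h+2\partial_\xi\tau)^2\le\Big(\frac\sigma h+\gamma(d+1)\sigma\Big)^2\le9d\gamma\,|\xi|^2_{\nabla^2\phi_h(x)}.$$
Lemma 3 applies with $J=9d$ and gives $\mathcal K\le320e^7d\,\mathcal D_P$.

It remains to prove the converse in Theorem 2. On the convex set $B_y$, the measure $\nu_y\propto\pi_ye^{-2\gamma D(\cdot,y)}$ has potential $\gamma\phi$ plus a convex function. The Brascamp–Lieb inequality [26] therefore gives
$$\operatorname{Var}_{\nu_y}(v)\le\gamma^{-1}\int|\nabla v|^2_{[\nabla^2\phi]^{-1}}d\nu_y.$$
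The function $\log(d\nu_y/d\pi_y)$ has oscillation at most $4$, so $\pi_y$ satisfies the same inequality with an extra factor $e^4$. Positivity gives $\mathcal D_{M_y}\le\operatorname{Var}_{\pi_y}$. Hence (5) yields $\mathcal D_P(v)\le e^4\mathcal E(v)/\gamma$.

Since $\sqrt{\mathcal D_P(a)}\le\|a-v\|+\sqrt{\mathcal D_P(v)}$, it follows that $\mathcal D_P\le(1+e^4)\mathcal K$. Finally, let $a$ have mean zero, norm one and finite energy. Optimizing over $v=ta$ in (4) gives $\mathcal K(a)\le\mathcal E(a)/(\mathcal E(a)+\gamma)$. Taking the infimum over $a$ gives the upper bound on the gap. ∎

## D Proof for Section 4.5

We use two standard facts.

- **Borell's lemma** (see [21]). A centered log-concave real variable $Z$ of variance $\sigma^2$ satisfies $\mathbb EZ^4\le C\sigma^4$. If $\sigma\le c$, it also satisfies $0\le\log\mathbb Ee^Z\le C\sigma^2$.
- **Lower tail of the sample covariance** [27]. Let $Z_i\in\mathbb R^d$ be i.i.d., with $\mathbb E\langle Z_1,\xi\rangle^4\le L(\mathbb E\langle Z_1,\xi\rangle^2)^2$ for all $\xi$. If $n\ge C(L)d$, then $\frac1n\sum_{i=1}^nZ_iZ_i^\top\succeq\frac23\mathbb EZ_1Z_1^\top$ with probability at least $15/16$.

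*Proof of Theorem 4.* Let $m=2n+1$, $\mathbf y=(y_0,\dots,y_{2n})$ and $\omega=(\mathbf y,z)$. Define
$$k(\mathbf y\mid x)=\prod_ik_h(y_i\mid x),\qquad H(x)=\frac{\nabla^2\phi_h(x)}h,\qquad S(\mathbf y,x)=\frac1h\sum_i\big(y_i-\nabla\phi_h(x)\big).$$
The matrix $\Sigma$ is almost surely invertible. By Lemma 1(1), $\mathbb E_x\Sigma=2nT\,H(x)$ and $\mathbb E_xSS^\top=mH(x)$.

*Step 1: reversibility and positivity.* We have $\pi_\omega=qw/Z_\omega$, where $w(x)=e^{\gamma D(x,y_0)}k(\mathbf y\mid x)$ and $Z_\omega=\int qw$. The stationary flow of accepted moves has density
$$\frac{q(x)q(x')}{Z_\omega}\int\min\big\{w(x)k(\mathbf y'\mid x'),\ w(x')k(\mathbf y'\mid x)\big\}\,d\mathbf y'. \tag{12}$$
This is symmetric. After factoring out $k(\mathbf y'\mid x)k(\mathbf y'\mid x')$, the integrand is a minimum kernel as in Appendix C. So (12) is also positive semidefinite.

*Step 2: good auxiliary variables.* Call $\omega$ *good* if some $x_0\in A$ satisfies
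$$\Sigma\succ nT\,H(x_0),\qquad|S(\mathbf y,x_0)|^2_{H(x_0)^{-1}}<16md. \tag{13}$$
The good $\omega$ form an open set that does not depend on the current point.

Fix a good $\omega$ and a witness $x_0$. Every $x\in A$ satisfies $|x-x_0|^2_{H(x_0)}\le32d/(nT)$. For any tuple $\mathbf y'$,
$$\log\frac{k(\mathbf y'\mid x)}{k(\mathbf y'\mid x_0)}=\langle S(\mathbf y',x_0),x-x_0\rangle-m\log\mathbb E_{x_0}e^{\langle Y-\mathbb EY,\,x-x_0\rangle/h}.$$
Suppose that $\mathbf y'$ satisfies the second inequality in (13). The square of the first term is then at most $512md^2/(nT)\le1536/C_2$. By Borell's lemma, the subtracted term lies in $[0,C/C_2]$. For large $C_2$, the likelihood ratio therefore lies in $[e^{-2},e]$ throughout $A$.

Taking $\mathbf y'=\mathbf y$ shows that $\sup_Aw\le e^5\inf_Aw$. By Markov's inequality, the ratio bound also holds on a set of $\mathbf y'$ of $k(\cdot\mid x_0)$-probability at least $15/16$. Since $Z_\omega\ge\inf_Aw$, the density (12) is at least
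$$\frac{15}{16}e^{-2}\,\frac{q(x)q(x')\inf_Aw}{Z_\omega}\ge e^{-13}\,\pi_\omega(x)\,\pi_\omega(x').$$
Thus $M_\omega$ has gap at least $c_1=e^{-13}$ whenever $\omega$ is good.

*Step 3: the cutoff.* Let
$$\tau_0=\Big(1-\frac{\gamma D(x,y_0)}2-\frac{|x-z|_\Sigma^2}{8d}\Big)_+,\qquad\tau=\tau_0\,\mathbf 1\{\omega\text{ is good}\}.$$
Then $\mathbb E_x\tau_0\ge1-\frac12-\frac18=\frac38$, and $\tau_0>0$ implies $x\in A$.

The differences $y_i-y_{n+i}$ are centered and log-concave. By the two facts above and Markov's inequality, (13) holds with $x_0=x$ with probability at least $7/8$, once $C_1$ is large. On that event $\tau=\tau_0$. Hence $\mathbb E_x\tau\ge1/4$, and we may take $c_0=1/16$.

*Step 4: the derivative bound.* For almost every $x$,
$$\partial_\xi\log p=\langle S(\mathbf y,x),\xi\rangle+\langle z-x,\Sigma\xi\rangle,$$
$$|2\partial_\xi\tau|\le\gamma\,|\langle y_0-\nabla\phi(x),\xi\rangle|+\frac{|\langle z-x,\Sigma\xi\rangle|}{2d}.$$
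The two terms in the first line have second moments $m|\xi|^2_{H(x)}$ and $2nT|\xi|^2_{H(x)}$. By Lemma 1(3), the first term in the second line has second moment at most $4|\xi|^2_{H(x)}$.

Since $nT=O(d^3)$ and $H=\gamma d\,\nabla^2\phi_h$, condition 3 of Lemma 3 holds with $J=O(d^4)$. That lemma gives $\Lambda=O(d^4)$. Each step uses $O(d)$ draws, so Proposition 1(a) gives the stated total. ∎
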